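# The Price of Determinism in Robust MDPs: When a Clock Can Replace a Coin

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal controller in an S-rectangular robust Markov decision process may have to randomize. Wang, Si, Blanchet and Zhou showed that a deterministic controller gains nothing from a clock against a Markov adversary, but can gain against a time-homogeneous one. We ask how much of the value of randomization a clock can recover. Let $H$ be the effective horizon, and assume that the robust value function has bounded span. Against a time-homogeneous adversary, one fixed schedule of deterministic decision rules comes within $O(H^\varepsilon)$ of the randomized Bellman value, for any prescribed $\varepsilon>0$. No mixing assumption is needed. If the adversary may change its kernel $k$ times, with $1\le k\le H$, the loss is $O(k(H/k)^{1/3+\varepsilon})$, and a six-state example forces a loss of order $k(H/k)^{1/3}$. A single change point therefore raises the optimal exponent from $0$ to $1/3$. The upper bounds follow from a discrepancy theorem for probabilistic automata.

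## 1 Introduction

Randomization protects the controller of a robust Markov decision process (RMDP), because an S-rectangular adversary commits before seeing the realized action [16]. In applications such as treatment planning, randomized decisions may be unacceptable. A published rota, which prescribes a deterministic decision rule for each period, is a natural substitute.

The classification of Wang et al. [15, Table 4] shows that the usefulness of a rota depends on the adversary. Against a Markov adversary, the dynamic programming principle (DPP) holds for deterministic Markov controllers, so a rota is no better than one fixed rule. Against a time-homogeneous adversary the DPP fails: in their counterexample, alternating between two actions beats the deterministic Bellman value. That example does not tell us what the true value is. We ask:

> *How close does the best rota come to the best randomized policy, and how often must the environment change for the advantage to disappear?*

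There are two obstacles.

1. **No feedback.** The controller remembers nothing and does not know the kernel. One sequence must work for a continuum of environments.
2. **Memory in the environment.** The state can record past actions, and so become correlated with the next scheduled action. Slowly mixing kernels exploit precisely those schedules that balance their actions too evenly.

### 1.1 Results and Methodology

Write $H=1/(1-\gamma)$. We interpolate between the two adversaries by allowing at most $k$ changes of kernel. Table 1 gives the loss of the best deterministic Markov policy relative to the randomized Bellman value, for the worst instances of bounded span. Rewards are not normalized, so the trivial bound is $H$.

**Table 1.** The price of determinism.

| Adversary | Loss | Source |
|---|---|---|
| Time-homogeneous ($k=0$) | $H^{o(1)}$ | Theorem 1 |
| At most $k$ changes, $1\le k\le H$ | $k\,(H/k)^{1/3+o(1)}$ | Theorems 1 and 3 |
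| Markov | order $H$ | [15, Theorem 1 and Section 5.3] |

For convex ambiguity sets, the first row identifies both non-DPP values in the last column of [15, Table 4]. Up to $H^{o(1)}$, they equal the solution of the *randomized* Bellman equation.

Sampling the decision rules independently leaves fluctuations of order $\sqrt H$. To do better, we regard a schedule as a word and a kernel as a probabilistic automaton reading it. We first reduce all automata of a given size to polylogarithmically many. We then bias a random word slightly, so that its discrepancy against these automata returns almost to zero at a few checkpoints.

The difficulty is that the bias also changes the automata's future states. We handle this by proving that nonnegative additive functionals of their state distributions concentrate in *relative* terms, whatever the mixing time.

### 1.2 Literature Review

The model and the counterexample behind our question are from [15]. Its asymptotically optimal policy learns the kernel from the history. Wang and Si [13, 14] develop the average-reward theory for history-dependent and stationary controllers. Grand-Clément, Petrik and Vieille [10] show that Markov policies can outperform stationary ones under the average criterion.

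Outside robust control, randomization can be replaced by past-dependent rules in constrained MDPs [12], by visit counters in Markov chains [11], or by an atomless state distribution [7]. Our controller has none of these resources.

The closest results concern automata. Deterministic sequences can substitute for mixed strategies against small automata in repeated games [3]. Agafonov [1] proved that finite automata cannot predict normal sequences. Bienvenu, Gimbert and Pulari [4] extended this to all probabilistic automata, after Léchine, Seiller and Simonsen had treated rational probabilities; see also [6]. These theorems make the cumulative prediction advantage $o(n)$. Our Theorem 2 makes it $O(n^\varepsilon)$, uniformly over all automata of a given size. We know of no earlier uniform bound below the square-root scale.

We borrow three tools: the Fourier growth theorem of Chattopadhyay, Hatami, Reingold and Tal [5], the argument behind Kac's moment formula [8], and a linear bias like that of the self-balancing walk of Alweiss, Liu and Sawhney [2]. The guarantee in [2] requires vectors that do not depend on earlier signs, which fails here.

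### 1.3 Remark on Paper Organization

Section 2 gives the definitions, Section 3 the upper bounds, and Section 4 the matching example. Section 5 lists what remains open. The longer proofs are in the appendices.

## 2 Robust MDPs: Construction and Definitions

Let $S$ and $A$ be finite, let $r:S\times A\to[0,1]$, and let $\gamma\in(0,1)$. For each $s$, let $\mathcal P_s$ be a nonempty set of families $p_s=(p_{s,a})_{a\in A}$ of distributions on $S$. Put $\mathcal P=\prod_s\mathcal P_s$.

### 2.1 Controller's and Adversary's Policies

A *schedule* is a sequence of maps $\pi_t:S\to A$. Schedules form the deterministic Markov class $\Pi^{\mathrm D}_{\mathrm M}$. We write $\Pi^{\mathrm D}_{\mathrm H}$ for the deterministic history-dependent class.

A Markov adversary is a sequence $\kappa=(p_0,p_1,\dots)$ in $\mathcal P$. Let $\mathrm K_k$ consist of those with at most $k$ *switches*, meaning times $t$ with $p_{t+1}\ne p_t$. Thus $\mathrm K_0$ is the time-homogeneous class.

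### 2.2 The Max-Min Control Problem

For an initial law $\mu$, define
$$v_\gamma(\mu,\pi,\kappa)=E^{\pi,\kappa}_\mu\sum_{t\ge0}\gamma^tr(X_t,A_t),\qquad v_\gamma(\mu,\Pi,\mathrm K)=\sup_{\pi\in\Pi}\inf_{\kappa\in\mathrm K}v_\gamma(\mu,\pi,\kappa).$$
Let $u_\gamma^*$ be the unique solution of the randomized robust Bellman equation
$$u(s)=\sup_{\phi}\inf_{p_s\in\mathcal P_s}\sum_a\phi(a)\big[r(s,a)+\gamma\,p_{s,a}u\big],\tag{2.1}$$
where $\phi$ ranges over all distributions on $A$.

**Definition 1 (Price of determinism).**
$$G_k(\gamma,\mu)=E_\mu u^*_\gamma(X_0)-v_\gamma(\mu,\Pi^{\mathrm D}_{\mathrm M},\mathrm K_k).$$

If every $\mathcal P_s$ is convex, then $E_\mu u_\gamma^*(X_0)$ is the optimal value of a randomized history-dependent controller against both the time-homogeneous and the Markov adversary [15, Corollary 2.1]. It is then also the optimal value against every $\mathrm K_k$.

**Assumption 1 (Bounded span).** $\sup_{\gamma}(\max u_\gamma^*-\min u^*_\gamma)<\infty$.

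This holds, for instance, if the sets $\mathcal P_s$ are convex and compact and every $p\in\mathcal P$ is weakly communicating [13, Theorems 4, 6 and 7].

## 3 Near-Optimality of Deterministic Markov Policies

### 3.1 The Upper Bounds

**Theorem 1.** *Fix an RMDP satisfying Assumption 1, and fix $\varepsilon\in(0,1)$. There is a constant $C$ such that the following hold for all $\gamma$ and $\mu$.*

1. *$G_0(\gamma,\mu)\le CH^\varepsilon$. One schedule achieves this for all $\gamma$ and $\mu$.*
2. *$G_k(\gamma,\mu)\le Ck(H/k)^{1/3+\varepsilon}$ for $1\le k\le H$. A periodic schedule achieves this.*

The proof is in Appendix A. Since $\Pi^{\mathrm D}_{\mathrm M}\subset\Pi^{\mathrm D}_{\mathrm H}$, we obtain the following.

**Corollary 1.1.** *Suppose also that every $\mathcal P_s$ is convex. For $\Pi=\Pi^{\mathrm D}_{\mathrm M}$ and for $\Pi=\Pi^{\mathrm D}_{\mathrm H}$,*
$$0\le E_\mu u^*_\gamma(X_0)-v_\gamma(\mu,\Pi,\mathrm K_0)\le CH^\varepsilon .$$
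*Moreover, $(1-\gamma)G_k(\gamma,\mu)\to0$ as $\gamma\to1$ whenever $k=o(H)$.*

**Remark 1.** Consider one round of matching pennies, in which the adversary chooses the winning action. If winning pays $1$ in every later period, then $G_0=\gamma H/2$, so Assumption 1 cannot be dropped. If winning pays $1$ only once, then $G_0=\gamma/2$, so the exponent $0$ cannot be lowered.

### 3.2 Words of Low Discrepancy

Let $\Sigma$ be a finite alphabet with a distribution $\rho$ such that $\rho_0:=\min_\sigma\rho(\sigma)>0$. A *$w$-state automaton* is a family $P=(P_\sigma)_{\sigma\in\Sigma}$ of stochastic $w\times w$ matrices. For a word $y=y_0\cdots y_{m-1}$, put $P_y=P_{y_0}\cdots P_{y_{m-1}}$. We write $y_{[i,j)}=y_i\cdots y_{j-1}$ and $y_{<t}=y_{[0,t)}$.

**Definition 2 (Discrepancy).**
$$\operatorname{disc}(y)=\sup_{P,s,z,\sigma}\Big|\sum_{t<m}P_{y_{<t}}(s,z)\big(\mathbf 1\{y_t=\sigma\}-\rho(\sigma)\big)\Big|,$$
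where $P$ ranges over all $w$-state automata, $s$ and $z$ over states, and $\sigma$ over letters.

**Theorem 2.** *For all $\rho$, $w$ and $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For every power of two $n$, some $x\in\Sigma^n$ satisfies*
$$\operatorname{disc}(x)\le Cn^\varepsilon,\qquad \operatorname{disc}(x_{[i,j)})\le Cn^{1/2+\varepsilon}\quad(0\le i<j\le n).$$

The proof is in Appendix B. The theorem explains the exponent $1/3$. If we repeat $x$ periodically, the undisturbed periods cost about $H/n$ in total, and each switch costs about $\sqrt n$. These costs balance at $n=(H/k)^{2/3}$.

## 4 Sharpness of the Exponent: A Counterexample

The actions are $a\in\{\pm1\}$. There are two *decision states* $y\in\{\pm1\}$, with reward $1/2$, and four *payoff states* $(y',b)\in\{\pm1\}^2$, with reward $(1+b)/2$. The payoff state $(y',b)$ always moves to the decision state $y'$. At a decision state, the adversary chooses a law of $(y',b)$ for each action, subject only to
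$$E[b\mid a=1]+E[b\mid a=-1]=0.$$
Each ambiguity set is a polytope. The solution of (2.1) is $u_\gamma^*(y)=H/2$ and $u^*_\gamma(y',b)=(H+b)/2$, which has span $1$. Let $\mu$ be uniform on the decision states.

**Theorem 3.** *In this RMDP, $G_k(\gamma,\mu)\ge2^{-19}k(H/k)^{1/3}$ for all $\gamma\ge1/2$ and $1\le k\le H$.*

Call times $2t$ and $2t+1$ *round* $t$, and let $b_t$ be its payoff bit. The value of a policy pair is $H/2+\frac12\sum_t\gamma^{2t+1}Eb_t$. The following lemma is proved in Appendix D.

**Lemma 1.** *Start from $\mu$. For every schedule and every $n\ge1$, there are $j\le n$ and a kernel with $b=a$ or $b=ay$ under which $|\sum_{t<j}Eb_t|\ge n^{1/3}/16$.*

*Proof of Theorem 3.* Fix a schedule and let $n=\lceil H/k\rceil$. Take $\lceil k/2\rceil$ consecutive windows of $n+1$ rounds, starting at time $0$. They end by time $6H$, so every discount weight in them is at least $4^{-6}$.

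Apply Lemma 1 in each window. By summation by parts, some initial segment of at most $n$ rounds of the window satisfies
$$\Big|\sum_t\gamma^{2t+1}Eb_t\Big|\ge4^{-6}n^{1/3}/32.$$
Reversing the sign of $b$ is feasible and does not affect the decision states, so the adversary can make this sum negative.

Outside these segments, the adversary makes $(y',b)$ uniform. This gives $Eb_t=0$ and starts the next window from $\mu$. It uses at most $2\lceil k/2\rceil-1\le k$ switches. Summing over the windows proves the bound. ∎

## 5 Conclusion and Future Works

A clock recovers almost all the value of randomization in a fixed environment, and $k\ge1$ changes of environment cost $k(H/k)^{1/3+o(1)}$ in the worst case.

Our results determine exponents. The constants depend on the instance and on $\varepsilon$, and we do not give an efficient construction of the schedule. We leave open whether $G_0$ is always bounded under Assumption 1. We also do not treat the remaining non-DPP entry of [15, Table 4], where a deterministic history-dependent controller faces an unrestricted Markov adversary.

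# Appendices

## A Proof of Theorem 1

By [13, Theorem 4], Assumption 1 is equivalent to the existence of $\alpha^*\in[0,1]$ and $h:S\to\mathbb R$ with
$$h(s)+\alpha^*=\sup_\phi\inf_{p_s\in\mathcal P_s}\sum_a\phi(a)[r(s,a)+p_{s,a}h].$$
Normalize $\min h=0$. The infimum is continuous in $\phi$, so some $\Delta(\cdot|s)$ attains the supremum. Since $h\ge0$, the monotone contraction in (2.1) maps $\alpha^*H+h$ to a function no larger than itself. Hence $u^*_\gamma\le\alpha^*H+h$.

Put
$$\delta_p(s,a)=r(s,a)+p_{s,a}h-h(s)-\alpha^*,\qquad g_p(s,a)=\delta_p(s,a)-\sum_{a'}\Delta(a'|s)\delta_p(s,a').$$
Then $g_p\le\delta_p$ and $|g_p|\le1+\|h\|_\infty$. Telescoping gives
$$
\begin{aligned}
v_\gamma(\mu,\pi,\kappa)&=\alpha^*H+Eh(X_0)-(1-\gamma)E\sum_t\gamma^th(X_{t+1})+E\sum_t\gamma^t\delta_{p_t}(X_t,A_t)\\
&\ge E_\mu u^*_\gamma(X_0)-\|h\|_\infty+E\sum_t\gamma^tg_{p_t}(X_t,A_t).
\end{aligned}\tag{A.1}
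$$
It remains to bound the last sum.

Let $\Sigma$ be the set of maps $\sigma:S\to A$ with $\rho(\sigma):=\prod_s\Delta(\sigma(s)|s)>0$, and let $w=|S|+1$. A kernel $p$ defines an automaton by $P_\sigma(s,z)=\gamma p_{s,\sigma(s)}(z)$, with the remaining mass sent to an extra absorbing state.

Suppose that the kernel equals $p$ on a time interval starting at $i$, and that the schedule spells the word $y$ on this interval. Because $\sum_\sigma\rho(\sigma)g_p(z,\sigma(z))=0$, the interval contributes
$$\gamma^i\sum_{s,z\in S}\sum_\sigma\Pr(X_i=s)\,g_p(z,\sigma(z))\sum_tP_{y_{<t}}(s,z)\big(\mathbf 1\{y_t=\sigma\}-\rho(\sigma)\big)$$
to the last sum in (A.1). This is $O(\gamma^i\operatorname{disc}(y))$, uniformly in $p$, $\gamma$ and $\mu$.

For $k=0$, concatenate the words of lengths $1,2,4,\dots$ from Theorem 2. The sum is $O(\sum_j\gamma^{2^j-1}2^{j\varepsilon})=O(H^\varepsilon)$.

For $k\ge1$, choose a power of two $n$ with $(H/k)^{2/3}\le n<2(H/k)^{2/3}$, and repeat the word of length $n$. The periods on which the kernel is constant contribute
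$$O\big(n^\varepsilon/(1-\gamma^n)\big)=O\big(n^\varepsilon(1+H/n)\big).$$
The switches cut the other periods into at most $2k$ pieces, which contribute $O(kn^{1/2+\varepsilon})$. Both terms are $O(k(H/k)^{1/3+\varepsilon})$. ∎

## B Proof of Theorem 2

We may assume that $n$ is large, since $\operatorname{disc}(y)$ is at most the length of $y$. Put $\lambda=\log n$. Constants never depend on $n$ or on the entries of an automaton. Under $\mathbb P$, the letters $x_0,x_1,\dots$ are independent with law $\rho$. We write $\mathbb E_t$ for expectation given $x_{<t}$.

Let $\mathcal F$ be the set of all functions $y\mapsto P_y(s,z)$ on words of length less than $n$, where $P$ has $w$ states. We use two propositions, proved in Appendices B.2 and C.

**Proposition 1.** *There are $f_1,\dots,f_N\in\mathcal F$, with $N\le\lambda^{O(1)}$, such that every $f\in\mathcal F$ is uniformly within $1/n$ of some $\sum_ic_if_i$ with $|c_i|\le2$.*

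**Proposition 2.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $n$. Let $1\le L\le n/2$, and let*
$$Q=\sum_{t=L}^{2L-1}\sum_{i,j\le N}c_{tij}\,f_i(x_{<t})f_j(x_{<t})$$
*have deterministic coefficients $|c_{tij}|\le1$. If $Q\ge0$ for every word, then*
$$\mathbb P\big(|Q-\mathbb E_LQ|>n^{-c}(\mathbb E_LQ+n^\varepsilon)\big)\le e^{-n^c}.\tag{B.1}$$

We also use a standard change of measure. Suppose that $\zeta_t(\sigma)$ depends only on $x_{<t}$ and $\sigma$, has $\rho$-mean zero, and satisfies $|\zeta_t|\le1/2$. Let $\widetilde{\mathbb P}$ draw $x_t=\sigma$ with probability $\rho(\sigma)(1-\zeta_t(\sigma))$. For every event $\mathcal B$,
$$\widetilde{\mathbb P}(\mathcal B)\log\frac1{\mathbb P(\mathcal B)}\le\log2+\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P)\le\log 2+\widetilde{\mathbb E}\sum_{t,\sigma}\rho(\sigma)\zeta_t(\sigma)^2.\tag{B.2}$$
The first inequality is data processing. The second uses the chain rule and $\mathrm{KL}\le\chi^2$.

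### B.1 Construction of the Word

Let $d=N|\Sigma|$, and define
$$\xi_t(\sigma)=\Big(f_i(x_{<t})\big(\mathbf 1\{\sigma=\sigma'\}-\rho(\sigma')\big)\Big)_{i,\sigma'}\in\mathbb R^d,\qquad C_t=\sum_\sigma\rho(\sigma)\xi_t(\sigma)\xi_t(\sigma)^\top.$$
Then $|\xi_t(\sigma)|^2\le d$ and $C_t\preceq dI$. By Proposition 1, every word $y$ of length at most $n$ satisfies
$$\operatorname{disc}(y)\le1+2N\max_{i,\sigma}\Big|\sum_tf_i(y_{<t})\big(\mathbf 1\{y_t=\sigma\}-\rho(\sigma)\big)\Big|.\tag{B.3}$$
We will make $\sum_t\xi_t(x_t)$ small on each *epoch* $[L,2L)$, for $L=1,2,4,\dots,n/2$.

**Step 1: a likely event.** In a given epoch, for $L\le t\le2L$, put
$$\Gamma_t=n^\varepsilon I+\sum_{\tau=t}^{2L-1}C_\tau,\qquad\bar\Gamma_t=\mathbb E_L\Gamma_t.$$
Take $c\le\varepsilon$ from Proposition 2, and let $\eta=2n^{-c}$. Let $\mathcal G$ be the event that every subword $x_{[i,j)}$ has discrepancy at most $n^{1/2+\varepsilon}$ and that
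$$(1-\eta)\bar\Gamma_t\preceq\Gamma_t\preceq(1+\eta)\bar\Gamma_t\quad\text{for all epochs and all }t.\tag{B.4}$$

By (B.3), Azuma's inequality and a union bound, the subword condition fails with probability at most $e^{-n^\varepsilon}$. For each unit vector $\theta$, Proposition 2 applies to $\sum_{\tau=t}^{2L-1}\theta^\top C_\tau\theta$. Apply it on an $n^{-3}$-net of the unit sphere, which has $\exp(\lambda^{O(1)})$ points. All the matrices have norm at most $2nd$, so the bounds on the net imply (B.4). Therefore $\mathbb P(\mathcal G^c)\le e^{-n^c/2}$.

**Step 2: stages.** Divide each epoch at times that depend only on $x_{<L}$. Set $t_0=L$. Let $t_{j+1}$ be the first $t>t_j$ at which $\bar\Gamma_t\succeq\frac12\bar\Gamma_{t_j}$ fails, or $2L$ if there is none. Write $B_j=\bar\Gamma_{t_j}$.

The matrices $\bar\Gamma_t$ decrease by at most $dI\preceq B_j/6$ per step. Hence
$$B_j/3\preceq B_{j+1}\preceq B_j.\tag{B.5}$$
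The determinant drops by at least half in every stage except possibly the last of its epoch. So the total number of stages is at most a deterministic $J=\lambda^{O(1)}$.

**Step 3: the bias.** Put $\delta=c/4$. At the start of stage $j$, define
$$M_j=\sum_{t=L}^{t_j-1}\xi_t(x_t),\qquad\theta_j=B_j^{-1}M_j,\qquad q_j=|B_j^{-1/2}M_j|.$$
During the stage, use the bias $\zeta_t(\sigma)=\theta_j^\top\xi_t(\sigma)$. Stop biasing permanently, before drawing $x_t$, if $q_j>n^\delta$ or if $C_{t_j}+\dots+C_t\preceq2B_j$ fails.

Before stopping, $|\zeta_t|\le n^{\delta-\varepsilon/2}\sqrt d\le1/2$, so the bias is admissible. Each stage contributes at most $2\theta_j^\top B_j\theta_j\le2n^{2\delta}$ to the sum in (B.2). Since $Jn^{2\delta}=o(n^c)$, we get $\widetilde{\mathbb P}(\mathcal G)\to1$.

Let $Z_j$ be the sum of $\xi_t(x_t)+C_t\theta_j$ over the times in stage $j$ before stopping. Under $\widetilde{\mathbb P}$, these summands are martingale differences with conditional covariance at most $\frac32C_t$. Conditionally on the start of the stage, $|B_j^{-1/2}Z_j|^2$ therefore has mean at most $3d$. With probability at least $1-3dJn^{-\delta}$,
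$$|B_j^{-1/2}Z_j|\le n^{\delta/2}\quad\text{in every stage}.\tag{B.6}$$
Fix a word in $\mathcal G$ that satisfies (B.6).

**Step 4: verification.** By (B.4), the covariance stopping rule is never triggered. If stage $j$ is run with the bias, then
$$M_{j+1}=M_j-(\Gamma_{t_j}-\Gamma_{t_{j+1}})\theta_j+Z_j=B_{j+1}\theta_j+W_j\theta_j+Z_j,$$
where $W_j=(B_j-\Gamma_{t_j})-(B_{j+1}-\Gamma_{t_{j+1}})$ satisfies $\pm W_j\preceq2\eta B_j$. Now (B.5) and (B.6) give
$$q_{j+1}\le(1+4\eta)q_j+2n^{\delta/2}.$$
Each epoch starts with $q_0=0$, and $J\eta\to0$. By induction, $q_j\le4Jn^{\delta/2}\le n^\delta$ throughout, and the bias is never stopped.

At the end of an epoch, $B_j=n^\varepsilon I$. The epoch's sum thus has norm at most $n^{\varepsilon/2+\delta}\le n^{3\varepsilon/4}$. Adding the epochs and the letter $x_0$, (B.3) yields
$$\operatorname{disc}(x)\le1+2N(1+n^{3\varepsilon/4}\log_2n)\le n^\varepsilon.$$
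The subword bound holds because $x\in\mathcal G$. ∎

### B.2 Proof of Proposition 1

A *read-once branching program* of width $W$ and length $m$ reads $m$ signs in a fixed order. It updates one of $W$ states by a time-dependent rule, and finally accepts or rejects. Let $F$ be its acceptance function, with Fourier coefficients $\widehat F(I)$. The Fourier growth theorem of [5] states that, for all $j\ge1$,
$$\sum_{|I|=j}|\widehat F(I)|\le(C\log2m)^{Wj}.\tag{B.7}$$
We need this only for fixed $W$, so $C$ may depend on $W$. By convexity, (B.7) also holds for the acceptance probability of a program with independent auxiliary randomness.

List the entries of each row $P_\sigma(s,\cdot)$ in increasing order. Sample from the row by going down the list, accepting the $j$th state with conditional probability $q_{\sigma,s,j}$ for $j<w$, and otherwise taking the last state. The ordering ensures that $q_{\sigma,s,j}\le1/2$. Raising every $q$ below $n^{-4}$ to $n^{-4}$ changes $f$ by at most $wn^{-3}$.

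Let $B=(C\log(2nw^2))^{2w}$. Write each $q$ as $q^0(1+\zeta)$, where $|\zeta|\le1/(2B)$ and $q^0$ lies in the grid $\{\frac12(1-\frac1{2B})^i:i\ge0\}$. Only $O(B\lambda)$ grid points are needed.

Fix the orderings, the grid points, the initial and final states, and a word $y$. Introduce one sign for each triple $(t,s,j)$. At time $t$, accept the $j$th entry of row $s$ when its sign is $+1$ and an auxiliary coin of success probability $2q^0$ succeeds. This is a program of width $2w$, which stores the current state and whether it has already moved at time $t$. If the signs are independent with means $\zeta_{y_t,s,j}$, it accepts with probability $f(y)$.

By (B.7), the terms of degree $j$ in the Fourier expansion contribute at most $2^{-j}$. Truncate at degree $\lceil3\log_2n\rceil$. This approximates $f$ by a polynomial in the at most $|\Sigma|w^2$ variables $\zeta$. Its coefficients are functions of $y$ determined by the orderings, the grid points and the two states. There are $\lambda^{O(1)}$ such choices and $\lambda^{O(1)}$ monomials. Thus every $f\in\mathcal F$ is within $n^{-2}$ of an element $\tilde f$ of one space of dimension $\lambda^{O(1)}$.

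The set of approximants is bounded. Choose from it a basis $\tilde f_1,\dots,\tilde f_N$ of its span whose absolute determinant is at least half the supremum. By Cramer's rule, every $\tilde f$ has coefficients of modulus at most $2$ in this basis. Replacing the approximants by the original functions costs at most $(2N+1)n^{-2}\le1/n$. ∎

## C Proof of Proposition 2

The predictable variance of $Q$ is again a nonnegative additive functional, of larger automata. We will show that concentration of this variance forces concentration of $Q$, and then iterate. This requires a class of functionals that is closed under taking predictable variances.

Fix $L$. For an automaton $P$, write
$$\bar P=\sum_\sigma\rho(\sigma)P_\sigma,\qquad\Lambda_{\sigma,j}=(P_\sigma-\bar P)\bar P^j,\qquad R\varphi(s)=\sum_\sigma\sum_{j<L}\sum_z|\Lambda_{\sigma,j}(s,z)|\,\varphi(z).$$

**Definition 3.** A function $\varphi\ge0$ on the states of $P$ is *$b$-tame* if
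$$\mathbb P\big(\|P_{x_{<\lfloor L/K\rfloor}}\varphi\|_\infty>K^b\big)\le e^{-K}\quad\text{for every real }K\ge\lambda.$$

Stochastic matrices contract the supremum norm, so the same bound holds for all longer words. Taking $K=\lambda L$ shows that $\|\varphi\|_\infty\le(\lambda L)^b\le n^{2b}$. Functions bounded by $1$ are tame.

**Lemma 2.** *For every $b\ge1$ there is $b'$ such that the following holds for large $n$. Suppose that $\varphi$ and $\psi$ are $b$-tame for automata $P$ and $P'$ with at most $b$ states. Then $\varphi\otimes\psi$ is $b'$-tame for $(P_\sigma\otimes P'_\sigma)_\sigma$, and $R\varphi$ is $b'$-tame for $P$.*

We prove the lemma in Appendix C.2.

### C.1 Concentration from Positivity

A *functional of order $b$* is a sum
$$Q=\sum_{t=L}^{2L-1}\sum_{i\in I}(P^i_{x_{<t}}\varphi^i_t)(s_i),$$
where $|I|\le\lambda^b$, each $P^i$ has at most $b$ states, the functions $\varphi^i_t$ are deterministic, and $\varphi^i:=\max_t|\varphi^i_t|$ is $b$-tame for $P^i$. By taking tensor products, the functionals in Proposition 2 have bounded order. It suffices to prove the following for all $\varepsilon>0$.

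> $\mathsf S(\varepsilon)$: For every $b$ there is $c>0$ such that, for large $n$, (B.1) holds for all $L\le n/2$ and all nonnegative functionals of order $b$.

**The case $\varepsilon>1$.** Apply tameness with $K=n^\delta$ for a small $\delta>0$. Then $Q\le n^{(1+\varepsilon)/2}$ outside probability $n\lambda^be^{-n^\delta}$. Always $Q\le n^{2b+2}$. Markov's inequality gives $\mathbb E_LQ\le2n^{(1+\varepsilon)/2}$ outside probability $n^{O(1)}e^{-n^\delta}$. This proves $\mathsf S(\varepsilon)$.

It remains to show that $\mathsf S(3\varepsilon/2)$ implies $\mathsf S(\varepsilon)$.

**The predictable variance.** Let $Q\ge0$ have order $b$. For $L\le t<2L$, we have $\mathbb E_{t+1}Q-\mathbb E_tQ=D_t(x_t)$, where
$$D_t(\sigma)=\sum_i(P^i_{x_{<t}}\psi^i_{t,\sigma})(s_i),\qquad\psi^i_{t,\sigma}=\sum_{\tau=t+1}^{2L-1}\Lambda^i_{\sigma,\tau-t-1}\varphi^i_\tau.$$
Note that $|\psi^i_{t,\sigma}|\le R\varphi^i$. Put $V_t=\sum_\sigma\rho(\sigma)D_t(\sigma)^2$ and $V=\sum_tV_t$. By Lemma 2, $V$ is a nonnegative functional whose order depends only on $b$.

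Let $v=\mathbb E_LV$, and let $\mathcal E$ be the event
$$|V-v|\le\tfrac14(v+n^{3\varepsilon/2}),\qquad\max_{t,\sigma}|D_t(\sigma)|\le n^{\varepsilon/4}.$$
By $\mathsf S(3\varepsilon/2)$ and the tameness of the $R\varphi^i$, we have $\mathbb P(\mathcal E^c)\le e^{-2n^{c_1}}$ for some $c_1\in(0,\varepsilon]$. Outside probability $e^{-n^{c_1}}$, the past $x_{<L}$ therefore satisfies
$$\mathbb P(\mathcal E^c\mid x_{<L})\le e^{-n^{c_1}}.$$
Condition on such a past. Set $c=c_1/8$ and $m=\mathbb E_LQ+n^\varepsilon$. We claim that
$$v\le n^{-3c}m^2.\tag{C.1}$$

**Proof of the claim.** Suppose not. Then $v\ge n^{3\varepsilon/2}$, so $v/2\le V\le3v/2$ on $\mathcal E$. Use the bias $\zeta_t=\theta D_t$ with $\theta=n^{2c}/\sqrt v$. Stop biasing before the first $t$ at which $\max_\sigma|D_t(\sigma)|>n^{\varepsilon/4}$ or $V_L+\dots+V_t>3v/2$.

The bias is admissible because $|\zeta_t|\le n^{2c-\varepsilon/2}$. The sum in (B.2) is at most $\frac32n^{4c}=o(n^{c_1})$, so $\widetilde{\mathbb P}(\mathcal E)\to1$.

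Under $\widetilde{\mathbb P}$, the stopped sum of $D_t(x_t)+\theta V_t$ is a martingale with second moment at most $9v/4$. It is at most $3\sqrt v$ with probability at least $3/4$. Hence some word satisfies both this bound and $\mathcal E$. No stopping occurs on that word, and
$$Q=\mathbb E_LQ+\sum_tD_t(x_t)\le m+3\sqrt v-\tfrac12n^{2c}\sqrt v<0,$$
since $m<n^{3c/2}\sqrt v$. This contradicts $Q\ge0$ and proves (C.1).

**Conclusion.** Freedman's inequality [9] states that a martingale $M$ started at $0$, with increments bounded by $a$, satisfies
$$\mathbb P(|M|\ge s,\ \langle M\rangle\le u)\le2\exp\Big(-\frac{s^2}{2u+2as/3}\Big).$$
By (C.1), $V\le2n^{-3c}m^2$ on $\mathcal E$. Apply the inequality to $\sum_tD_t(x_t)$, stopped before $\max_\sigma|D_t(\sigma)|$ exceeds $a=n^{\varepsilon/4}$. Take $s=n^{-c}m$ and $u=2n^{-3c}m^2$. Since $as\le n^{-3c}m^2$,
$$\mathbb P\big(|Q-\mathbb E_LQ|>n^{-c}m,\ \mathcal E\ \big|\ x_{<L}\big)\le2e^{-n^c/5}.$$
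Adding the exceptional probabilities proves $\mathsf S(\varepsilon)$ with exponent $c/2$. ∎

### C.2 Proof of Lemma 2

The next lemma bounds $R\varphi$ in mean. The one after it converts a mean bound into a tail bound.

**Lemma 3.** *For every $b$ there is $C$ such that, for large $n$, every automaton with at most $b$ states satisfies*
$$\sum_{t<m}\sum_s\bar P^t(s_0,s)\,|\Lambda_{\sigma,m-1-t}(s,z)|\le\lambda^C\big(\bar P^m(s_0,z)+n^{-2b}\big)$$
*for all $m\le2n$ and all $s_0,z,\sigma$.*

*Proof.* Introduce signs $\omega_{t,s}$. Start at $s_0$. At time $t$ in state $s$, move according to row $s$ of $\bar P+\rho_0\omega_{t,s}(P_\sigma-\bar P)$, which is a probability vector because $\rho_0P_\sigma\le\bar P$. Accept if the state at time $m$ is $z$.

This is a program of width at most $2b$ with auxiliary randomness. Its mean is $p=\bar P^m(s_0,z)$. Its first-level Fourier mass is $\rho_0$ times the sum to be bounded.

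Run $M=\lceil1/(2p+2n^{-2b})\rceil$ independent copies in succession on disjoint signs, and accept if any copy accepts. The new program has width at most $2b+1$ and length $n^{O(1)}$. Its first-level mass equals the original mass multiplied by $M(1-p)^{M-1}\ge M/2$. Now apply (B.7). ∎

**Lemma 4.** *For every $w$ there is $C$ with the following property. Let $P$ have $w$ states, let $\ell\ge1$ be an integer, and let $K\ge\log(3\ell)$. Suppose that $\varphi\ge0$ and $\ell^{-1}\sum_{t=\ell}^{2\ell-1}\bar P^t\varphi\le a$ entrywise. Then, for all $m\ge CK\ell$,*
$$\mathbb P\Big(\|P_{x_{<m}}\varphi\|_\infty>(CK)^w\big(a+e^{-K}\|\varphi\|_\infty\big)\Big)\le e^{-K}.$$

*Proof.* Put $\beta=1-1/(2\ell)$, so that $1/2\le\beta^\ell\le2/3$. Define the row vector
$$\nu=(1-\beta)\sum_{j\ge0}\beta^j\big(\mathbf 1^\top\bar P^\ell+e^{-K}\mathbf 1^\top\big)\bar P^j.$$
It satisfies
$$\beta\nu\bar P\le\nu,\qquad\nu(s)\ge e^{-2K},\qquad\nu\varphi\le2w\big(a+e^{-K}\|\varphi\|_\infty\big).\tag{C.2}$$
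For the last bound, split the series into blocks of $\ell$ terms. Order the states so that $\nu(1)\ge\dots\ge\nu(w)$, and note that $\nu(1)\ge1$.

Let $m_0=2\ell\lceil C_1K\rceil$ and $B=C_2K$, with $C_1$ and then $C_2$ sufficiently large. We show by induction on $i$ that, outside probability $ie^{-K}/w$,
$$P_{x_{<t}}(s_0,z)\le B^i\nu(z)\quad\text{for all }s_0,\ z\le i,\ im_0\le t\le wm_0.\tag{C.3}$$
The case $i=w$, together with (C.2), proves the lemma for $m=wm_0$, and hence for all larger $m$.

If $\nu(i)\ge1/(6w)$, the step is immediate for $B\ge6w$. This covers $i=1$. Otherwise, $U=\{i,\dots,w\}$ has $\nu(U)<1/6$. Let $T_\sigma$ and $\bar T$ be the restrictions of $P_\sigma$ and $\bar P$ to $U\times U$. The first $\ell$ terms in the definition of $\nu$ give $\nu(U)\ge(1-\beta^\ell)\|\bar T^{2\ell}\mathbf 1\|_\infty$. Therefore
$$\bar T^{2\ell}\mathbf 1\le\tfrac12\mathbf 1.\tag{C.4}$$

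Define the row vector $f(z)=\sum_{s<i}\nu(s)\bar P(s,z)$ on $U$. Fix $t\in[im_0,wm_0]$, and decompose a path according to its last visit outside $U$ during $[t-m_0,t]$. On the event given by the induction hypothesis, the bound $P_\sigma\le\bar P/\rho_0$ yields
$$P_{x_{<t}}(s_0,U)\le\|T_{x_{[t-m_0,t)}}\mathbf 1\|_\infty+\frac{B^{i-1}}{\rho_0}Y,\tag{C.5}$$
where $Y=\sum_{j<m_0}Y_j$ and $Y_j=fT_{x_{[t-j,t)}}\mathbf 1$. By (C.4) and Markov's inequality, the first term exceeds $e^{-2K}$ with probability at most $we^{2K}2^{-C_1K}$.

Let $y_j=f\bar T^j\mathbf 1$. The first inequality in (C.2) gives $\nu|_U\ge\beta f+\beta\,\nu|_U\bar T$. Iterating, $\sum_j\beta^{j+1}y_j\le\nu(U)$. Since $\beta^{2\ell}\ge1/4$ and $y_{j+2\ell}\le y_j/2$, it follows that $\sum_jy_j\le8\nu(U)$.

We now use Kac's moment argument. Take $j_1\ge\dots\ge j_q$ and set $j_{q+1}=0$. The matrices $T_\sigma$ are substochastic, so
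$$Y_{j_l}\le fT_{x_{[t-j_l,\,t-j_{l+1})}}\mathbf 1.$$
These upper bounds depend on disjoint sets of letters. Hence $\mathbb E\prod_lY_{j_l}\le\prod_ly_{j_l-j_{l+1}}$, and so $\mathbb EY^q\le q!\,(8\nu(U))^q$. Consequently $\mathbb Ee^{Y/(16\nu(U))}\le2$, which gives
$$\mathbb P\big(Y>16C_1K\nu(U)\big)\le2e^{-C_1K}.$$

Because $\ell\le e^K$, a union bound over $t$ makes the total new failure probability at most $e^{-K}/w$ when $C_1$ is large. Finally, $e^{-2K}\le\nu(i)$ and $\nu(U)\le w\nu(i)$. So (C.5) gives (C.3) once $C_2\ge1+16wC_1/\rho_0$. ∎

*Proof of Lemma 2.* For a tensor product, the supremum norm in Definition 3 is the product of the two norms. Applying tameness at $2K$ to each factor proves the first assertion.

For the second, fix $K\ge\lambda$. We have $\|R\varphi\|_\infty\le2|\Sigma|L(\lambda L)^b$. If $K^4>L$, this is at most $K^{5b+5}$, and we are done.

Otherwise, let $\ell=\lfloor L/K^4\rfloor$. Tameness at $K^4$ gives
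$$\bar P^m\varphi\le K^{4b}+e^{-K^4}n^{2b}\le2K^{4b}\qquad(m\ge\ell).$$
In $\sum_{t=\ell}^{2\ell-1}\bar P^tR\varphi$, group the terms by $m=t+1+j$. This index takes at most $2L$ values, all between $\ell$ and $2n$. Lemma 3 yields
$$\frac1\ell\sum_{t=\ell}^{2\ell-1}\bar P^tR\varphi\le\frac{2L}{\ell}\,|\Sigma|\,\lambda^C(2K^{4b}+b)\le K^{O(1)}.$$
Apply Lemma 4 with $K^2$ in place of $K$. For large $n$, we have $CK^2\ell\le\lfloor L/K\rfloor$ and $e^{-K^2}\|R\varphi\|_\infty\le1$. Hence $\|P_{x_{<\lfloor L/K\rfloor}}R\varphi\|_\infty\le K^{O(1)}$ outside probability $e^{-K^2}\le e^{-K}$. ∎

## D Proof of Lemma 1

Let $Y_t$ be the decision state in round $t$. The scheduled action can be written as $a_t=\alpha_t+\beta_tY_t$, where one of $\alpha_t,\beta_t$ is $\pm1$ and the other is $0$. Let $R\ge1$ be the largest absolute sum of either sequence over an interval in $[0,n)$.

**Case 1: $R>n^{1/3}/8$.** Make $y'$ uniform, so that $EY_t=0$. The choice $b=a$ gives $Eb_t=\alpha_t$, and $b=ay$ gives $Eb_t=\beta_t$. One of these sequences has a prefix sum of modulus at least $R/2$.

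**Case 2: $R\le n^{1/3}/8$.** Replacing $a$ by $ay$ in the kernel below exchanges the roles of $\alpha$ and $\beta$. We may therefore assume that $\sum_{t<n}\alpha_t^2\ge n/2$.

Put $\eta=1/(32R^2)$. Use the kernel that sets $b=ay$, and that sets $y'=a$ with probability $\eta$ and $y'=y$ otherwise. Write $m_t=EY_t$ and $c_t=1-\eta+\eta\beta_t\in[1-2\eta,1]$. Then
$$m_0=0,\qquad m_{t+1}=c_tm_t+\eta\alpha_t,\qquad Eb_t=\beta_t+\alpha_tm_t.$$
Thus $m_t=\eta\sum_{i<t}\alpha_i\prod_{i<j<t}c_j$. The products lie in $[0,1]$ and are nondecreasing in $i$, so summation by parts gives $|m_t|\le\eta R$.

Square the recursion and sum over $t<n$. Using $\alpha_t\beta_t=0$ and $1-c_t^2\le4\eta$, we obtain
$$
\begin{aligned}
2\eta(1-\eta)\sum_{t<n}\alpha_tm_t&=m_n^2+\sum_{t<n}(1-c_t^2)m_t^2-\eta^2\sum_{t<n}\alpha_t^2\\
&\le\eta^2\Big(R^2+\frac n8-\frac n2\Big)\le-\frac{\eta^2n}{4}.
\end{aligned}
$$
Hence $\sum_{t<n}\alpha_tm_t\le-n/(256R^2)\le-n^{1/3}/4$. It follows that
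$$\sum_{t<n}Eb_t\le R-\frac{n^{1/3}}4\le-\frac{n^{1/3}}8.\qquad∎$$
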